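\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\Ln}{Ln}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\score}{score}
\newcommand{\cX}{\mathcal X}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\loss}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{\Large\bfseries Tight Generalization Bounds for Gradient Boosting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent
H{\o}gsgaard recently bounded the generalization error of AdaBoost by $O\big(\frac{d\ln(n\gamma^2/d)}{n\gamma^2}\big)$, for $n$ examples and weak hypotheses of advantage $\gamma$ from a class of VC-dimension $d$. We determine how far this guarantee extends to gradient boosting, which selects its weak hypotheses by least squares. For stumps and $n=\Omega((d/\gamma)^3)$, the worst-case error is $\Omega\big(\sqrt{d\ln(n)/(n\gamma^2)}\big)$, the square root of AdaBoost's bound, for every loss, step size and stopping time. If the algorithm is run until it fits the sample, it is $\Omega\big(d\ln(n)/(\gamma\sqrt n)\big)$. Both bounds are tight up to constant factors: the exponential and logistic losses attain the second, and with a ridge penalty they attain the first. An $\Omega(1/\sqrt n)$ lower bound holds for trees of every depth.
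\end{abstract}

\section{Introduction}

The theory of boosting starts from the assumption that, however the training examples $(x_1,y_1),\ldots,(x_n,y_n)$ are weighted by a distribution $D$, some hypothesis $h$ in a class $\cH\subseteq\{-1,+1\}^{\cX}$ satisfies
\begin{equation}\label{eq:weak}
\sum_{i=1}^n D(i)\,y_ih(x_i)\ge 2\gamma .
\end{equation}
A procedure that finds such an $h$ is called an empirical $\gamma$-weak learner. Minimizing the weighted error over $\cH$ is one such procedure. H{\o}gsgaard~\cite{Hog26} proved that if $\cH$ has VC-dimension $d$, then AdaBoost~\cite{FS97} with any such learner and any number $T\ge\ln(n)/\gamma^2$ of rounds has error
\begin{equation}\label{eq:ada}
O\left(\frac{d\ln(n\gamma^2/d)}{n\gamma^2}+\frac{\ln(1/\delta)}{n}\right)
\end{equation}
with probability $1-\delta$. This matches a lower bound from~\cite{HLR23}.

The proof uses nothing about AdaBoost except its margins, so one may hope to extend \eqref{eq:ada} to the methods that succeeded it. The basic one is Friedman's gradient boosting~\cite{Fri01}, shown for stumps in Algorithm~\ref{alg:gb}. In each round it fits the negative gradient of a loss by least squares. We include an optional ridge penalty $\lambda$; Friedman's algorithm has $\lambda=0$. With the exponential loss, gradient boosting minimizes the same objective as AdaBoost, over the same linear space. Nevertheless, it generalizes much more slowly, and we determine its rate (Theorems~\ref{thm:any}, \ref{thm:fit} and~\ref{thm:upper}):
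\begin{quote}
Let $d\ge C$, $\gamma\le1/4$, $n\ge C(d/\gamma)^3$ and $0\le\lambda\le n^{2/5}$. Run gradient boosting for sufficiently many rounds with the exponential or logistic loss. Over stump classes of VC-dimension at most $d$ and distributions satisfying \eqref{eq:weak}, its worst-case error at constant confidence is
\[
\Theta\left(\sqrt{\frac{d\ln n}{n\gamma^2}}+\frac{d\ln n}{\gamma\sqrt{(1+\lambda)n}}\right).
\]
No choice of loss, step sizes, leaf values or stopping time removes the first term. No choice that fits the training sample removes the second.
\end{quote}
In this range $\ln(n\gamma^2/d)=\Theta(\ln n)$, so the first term is the square root of \eqref{eq:ada}. The second shows that the unpenalized algorithm, run until it fits the sample, needs about $d^2/(\gamma\varepsilon)^2$ examples to reach a small error $\varepsilon$, where AdaBoost needs about $d/(\gamma^2\varepsilon)$. The hard distributions have no label noise, and $d$ and $\gamma$ may stay fixed as $n$ grows.

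Neither deeper trees nor a moderately larger penalty restores \eqref{eq:ada}. Trees of every depth have error $\Omega(1/\sqrt n)$ on a single one-hot encoded variable, with $d=3$ and $\gamma=1/6$ (Theorem~\ref{thm:depth}). For stumps, \eqref{eq:ada} requires $\lambda=\Omega(\gamma n/\ln n)$ when $d\ge C\ln n$, and it does hold at $\lambda=n/2$.

The cause is the normalization in a least-squares fit. Suppose that $m$ examples remain to be fitted, each with a residual of size one. Then \eqref{eq:weak} promises a split that lowers the squared error by about $(\gamma m)^2/n$. A split that isolates one of these examples lowers it by about $1$. Hence the last $\sqrt n/\gamma$ examples may be memorized one by one, although a simple rule explains them all.

\begin{algorithm}[H]
\caption{Gradient boosting with stumps \cite{Fri01}}\label{alg:gb}
\begin{algorithmic}[1]
\Statex Input: a sample, a family $\cF$ of subsets of $\cX$, a loss $\ell$, and a penalty $\lambda\ge0$. Set $F_0=0$.
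\For{$t=1,\ldots,T$}
\State Form the residuals $r_i=-y_i\,\ell'(y_iF_{t-1}(x_i))$.
\State Choose $A_t\in\cF$ and $f_t=b+a\one_{A_t}$ to minimize $\sum_{i}(r_i-f_t(x_i))^2+\lambda a^2$.
\State Choose a step size $\eta_t$ and set $F_t=F_{t-1}+\eta_tf_t$.
\EndFor
\State Return $\sign(F_T)$.
\end{algorithmic}
\end{algorithm}

\section{Related Work}
The closest work is~\cite{Hog26}, whose setting we adopt. It belongs to a line of margin bounds for voting classifiers that includes \cite{SFBL98,KP02}. The optimal rate for weak-to-strong learning was found in~\cite{LR22} and refined for individual classes in~\cite{CLZ26}. The lower bounds of \cite{LR22,HLR23} decay like $1/n$ up to a logarithm, and the one for AdaBoost uses an adversarial weak learner. In our lower bounds, every split is the exact least-squares optimum.

Boosting methods that select the $\pm1$-valued hypothesis most correlated with the gradient attain margins of order $\gamma$ under several losses and step rules~\cite{Tel13}, so they inherit \eqref{eq:ada}. Gr{\o}nlund, Kamma and Larsen~\cite{GKL20} observed that gradient-boosted trees can have smaller margins than AdaBoost and still predict well, and they proved a refined upper bound. Thus small margins alone do not imply a large error. The training loss of tree boosting is analyzed in \cite{LM20,ZFCG26}, and Sigrist~\cite{Sig21} compares gradient and Newton boosting experimentally. That tree learners are attracted to identifier-like attributes is an old observation~\cite{Qui86}. We have not found in the literature a determination of the worst-case error of Algorithm~\ref{alg:gb} under \eqref{eq:weak}. Our results concern least-squares splits computed on the full sample. They do not cover subsampling or the Hessian-weighted splits of XGBoost~\cite{CG16}.

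Several ingredients come from earlier work. Lemma~\ref{lem:random} is a sparse relative of results on convex hulls of random sign vectors \cite{LPRT05,GKLMN19}. Sparse random set systems of small VC-dimension appear in~\cite{KPW92}. Placing errors on unsampled points of mass about $\ln(n)/n$ follows the coupon-collector argument of~\cite{HLR23}. Lemma~\ref{lem:margin} adapts the margin analysis of steepest descent in \cite{Tel13,GLSS18}.

\section{Setup and Notation}
A \emph{feature} is a subset of $\cX$. A family $\cF$ of features defines the stump class $\cH=\{\pm1\}\cup\{\pm\chi_A:A\in\cF\}$, where $\chi_A=2\cdot\one_A-1$. For a distribution $P$ on $\cX\times\{-1,+1\}$, we call $(\cF,P)$ a \emph{$(d,\gamma)$-instance} if $\cH$ has VC-dimension at most $d$ and \eqref{eq:weak} can be met for every sample from $P$ and every $D$. The bound \eqref{eq:ada} applies to every such instance. We write $\loss_P(F)$ and $\loss_S(F)$ for the error of $\sign(F)$ under $P$ and on the sample $S\sim P^n$, with $\sign(0)=1$. Also $[m]=\{1,\ldots,m\}$ and $\Ln(t)=\max\{1,\ln t\}$.

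Let $n_A$ be the number of indices $i$ with $x_i\in A$. For $r\in\mathbb R^n$ with mean $\bar r$, put
\[
\tilde r(A)=\sum_{i:\,x_i\in A}(r_i-\bar r),\qquad
v(A)=n_A\Big(1-\frac{n_A}{n}\Big)+\lambda,\qquad
\score(A)=\frac{|\tilde r(A)|}{\sqrt{v(A)}},
\]
with $0/0=0$. For a given $A$, the best fit in Algorithm~\ref{alg:gb} is
\begin{equation}\label{eq:fit}
f=\bar r+\frac{\tilde r(A)}{v(A)}\Big(\one_A-\frac{n_A}{n}\Big),
\end{equation}
and its objective value is $\sum_i(r_i-\bar r)^2-\score(A)^2$. So $A_t$ is a feature of largest score.

The lower bounds use only this selection rule. Fix any ordering of $\cF$. A \emph{run} is a sequence $F_0,F_1,\ldots$ with $F_0$ constant, in which each round has the following form.
\begin{enumerate}
\item Take any $r\in\mathbb R^n$ such that $r_i=r_j$ whenever $y_i=y_j$ and $F_{t-1}(x_i)=F_{t-1}(x_j)$.
\item Let $A_t$ be the first feature of largest score. We say that $A_t$ is \emph{used} if this score is positive.
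\item Set $F_t=F_{t-1}+b+a\one_{A_t}$ for any $a,b\in\mathbb R$, with $a=0$ if $A_t$ is not used.
\end{enumerate}
This allows every loss, shrinkage, line search, and refitting of the leaf values by Newton steps. Only Theorem~\ref{thm:fit} needs ties to be broken by a fixed order.

We use three Chernoff bounds for a binomial variable $X$ of mean $\mu$: $\p(X\ge2\mu)\le e^{-\mu/3}$, $\p(X\ge t)\le2^{-t}$ for $t\ge6\mu$, and $\p(X\le(1-\epsilon)\mu)\le e^{-\epsilon^2\mu/2}$. By negative association~\cite{DR98}, the last also holds when $X$ counts the points of a fixed set that appear in $S$, or those that do not.

\section{Lower Bounds on the Generalization Error of Gradient Boosting}
For the two lower bounds on stumps we assume
\begin{equation}\label{eq:range}
d\ge C,\qquad 0<\gamma\le 1/4,\qquad n\ge C(d/\gamma)^3 .
\end{equation}
Throughout, $C$ is a sufficiently large and $c>0$ a sufficiently small universal constant. In particular, $n$ is large and $d/\gamma\le n^{1/3}$. Set $k=\lfloor d/2\rfloor$ and $J=\lfloor1/(4\gamma)\rfloor\ge1/(8\gamma)$.

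Both constructions follow one \emph{template}. The domain is finite and each point has a fixed label. There are two positive points $z_0,z_1$ of mass $1/4$ each, and we put $Z=\{z_0,z_1\}$. The negative points are partitioned into sets $N_1,\ldots,N_J$. One further positive point receives all mass not otherwise assigned. The features are
\begin{itemize}
\item the set $Z$;
\item the \emph{informative} features $I_{j,e}=N_j\cup\{z_e\}$, for $j\in[J]$ and $e\in\{0,1\}$;
\item a family $\cM$ of subsets of $\cX\setminus Z$, which serve to memorize the sample.
\end{itemize}
We need two lemmas, whose proofs are in Section~\ref{sec:lemmas}. The first says that the informative features provide the advantage $\gamma$, but are never used if $\cM$ is rich enough.

\begin{lemma}[Unused features]\label{lem:template}
The template has the following properties.
\begin{enumerate}
\item[(i)] Suppose that, for every set $Y$ of $2k$ points, fewer than $2^k$ sets $A\in\cM$ satisfy $|A\cap Y|\ge k$. Then the template is a $(d,\gamma)$-instance.
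\item[(ii)] Suppose that the sample satisfies
\begin{align}
&|n_{\{z_e\}}-n/4|\le n/100\quad\text{and}\quad n_{N_j}\le n/100&&\text{for all $e$ and $j$},\label{eq:counts}\\
&|\tilde r(N_j)|\le\frac{\sqrt n}{10}\,\max_{A\in\cM}\score(A)&&\text{for all $r\in\mathbb R^n$ and $j$}.\label{eq:rich}
\end{align}
Then no run ever uses an informative feature.
\end{enumerate}
\end{lemma}

\begin{lemma}[Random sets correlate with every vector]\label{lem:random}
Let $m\in\mathbb N$, $q\le1/2$, $16\le s\le qm$ and $p=m\lceil m^3e^s\rceil$. Let $\xi^1,\ldots,\xi^p\in\{0,1\}^m$ have independent Bernoulli$(q)$ entries. With probability at least $1-4^{-m}$, every $\rho\in\mathbb R^m$ satisfies
\[
\max_{l\le p}|\langle\rho,\xi^l\rangle|\ge\sqrt{\frac{sq}{32m}}\;\|\rho\|_1 .
\]
\end{lemma}

Our first lower bound holds for all $T$ at once, and therefore for every stopping rule.

\begin{theorem}[Lower bound at every stopping time]\label{thm:any}
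Assume \eqref{eq:range}.
\begin{enumerate}
\item[(a)] There is a $(d,\gamma)$-instance such that, with probability at least $0.9$ over $S\sim P^n$, every run with $\lambda\le n^{2/5}$ satisfies
\[
\loss_P(F_T)\ge c\sqrt{\frac{d\ln n}{n\gamma^2}}\qquad\text{for all }T.
\]
\item[(b)] If moreover $d\ge C\ln n$ and $1\le\Lambda\le cn$, there is a $(d,\gamma)$-instance such that, with probability at least $0.9$, every run with $\lambda\le\Lambda$ satisfies
\[
\loss_P(F_T)\ge\frac c\gamma\min\Big\{\sqrt{\frac dn},\frac d\Lambda\Big\}\qquad\text{for all }T.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), set $\Lambda=n^{2/5}$ and $s=k\ln(n)/200$. For (b), set $s=k/3$. In both cases let
\[
m=\Big\lfloor10^{-4}\min\Big\{\sqrt{sn},\frac{sn}{\Lambda}\Big\}\Big\rfloor,\qquad
q=\min\Big\{\frac{s+\Lambda}{m},\frac12\Big\},\qquad p=m\lceil m^3e^s\rceil .
\]
The assumptions give $6\ln n\le s\le n^{1/3}\ln n$, $m\ge2s$ and $Jm\le n/100$. Hence $qm\ge s$ and $Jp\le n^6e^s\le e^{2s}$.

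\emph{The instance.} For each $j\in[J]$, add to the template a group $\{j\}\times[n^3]\times\{-1,+1\}$ of total mass $m/(2n)$, spread uniformly. The second coordinate of a point is its \emph{identifier}, and the third is its label. Let $N_j$ be the negative half of group $j$. For each $j$, put into $\cM$ a collection of $p$ sets $\{j\}\times W\times\{-1,+1\}$. Each $W$ contains each identifier with probability $q$, and all these choices are independent.

\emph{The VC-dimension.} In case (b), $|\cM|\le e^{2k/3}<2^k$, so Lemma~\ref{lem:template}(i) applies. In case (a), $q=O(n^{-1/10})$, and so $q\le n^{-1/12}$. Fix a set $Y$ of $2k$ points. Any $k$ points of a group carry at least $k/2$ identifiers. The expected number of $A\in\cM$ with $|A\cap Y|\ge k$ is therefore
\[
\mu\le e^{2s}4^kq^{k/2}\le 4^kn^{k/100-k/24}\le n^{-k/40}.
\]
By independence, there are $2^k$ or more such sets with probability at most $\mu^{2^k}$. There are at most $|\cX|^{2k}\le n^{10k}$ choices of $Y$. So the hypothesis of Lemma~\ref{lem:template}(i) fails with probability at most $1/n$.

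\emph{The sample.} Each of the following events fails with probability $O(1/n)$ over $\cM$ and $S$.
\begin{enumerate}
\item Every group receives at most $m$ examples, and \eqref{eq:counts} holds. This follows from $Je^{-m/6}\le1/n$ and Chebyshev's inequality for $n_{\{z_e\}}$.
\item The examples in each group have distinct identifiers. The expected number of colliding pairs is at most $Jm^2/(8n^3)$.
\item Every $A\in\cM$ has $n_A\le6qm$. For a fixed sample satisfying the first two events, this fails with probability at most $e^{2s}2^{-6qm}\le e^{-2s}$.
\item In every group, the conclusion of Lemma~\ref{lem:random} holds for the traces of the $p$ sets on the sampled identifiers, padded to $m$ identifiers. For a fixed sample as above, this fails with probability at most $J4^{-m}$.
\end{enumerate}
By averaging, we can fix a family $\cM$ that gives a $(d,\gamma)$-instance and for which all four events hold with probability at least $0.9$ over $S$. Assume that they hold.

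\emph{The error.} Let $r\in\mathbb R^n$ and $j\in[J]$. Apply the fourth event to the numbers $r_i-\bar r$ in group $j$, padded with zeros. This gives $A\in\cM$ with $|\tilde r(A)|\ge\sqrt{sq/(32m)}\,|\tilde r(N_j)|$. We have $v(A)\le6qm+\Lambda$ and $\Lambda/(qm)\le1+2\Lambda/m$, so
\[
\tilde r(N_j)^2\le\frac{32m^2}{s}\Big(6+\frac{\Lambda}{qm}\Big)\score(A)^2
\le\frac{32(7m^2+2\Lambda m)}{s}\score(A)^2\le\frac n{100}\score(A)^2 .
\]
Thus \eqref{eq:rich} holds, and by Lemma~\ref{lem:template}(ii) no informative feature is used. No other feature separates $(j,i,+1)$ from $(j,i,-1)$, so $\sign(F_T)$ errs on one point of every such pair. Hence $\loss_P(F_T)\ge Jm/(4n)$, which gives both claims.
\end{proof}

A run that fits the sample can do worse. In the next construction, each feature that memorizes an example also contains unsampled points of the opposite label, of total mass about $d\ln(n)/n$.

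\begin{theorem}[Lower bound at zero training error]\label{thm:fit}
Assume \eqref{eq:range} and $0\le\lambda\le d\ln n$. There is a $(d,\gamma)$-instance such that, with probability at least $0.9$ over $S\sim P^n$, every run with penalty $\lambda$ satisfies
\[
\loss_P(F_T)\ge\frac{c\,d\ln n}{\gamma\sqrt{(1+\lambda)n}}\qquad\text{whenever }\loss_S(F_T)=0 .
\]
\end{theorem}

\begin{proof}
\emph{The instance.} Let $m=\lfloor\frac1{20}\sqrt{n/(1+\lambda)}\rfloor$, which is at least $n^{1/4}$. Each $N_j$ consists of $m$ points of mass $1/n$. Give every negative point $x$ its own \emph{pool} $V_x$ of $d\lceil n^{1/8}\rceil$ positive points, each of mass $\pi=\ln(n)/(16n)$. The negative points and the pools contain at most $n$ points altogether. Their total mass is $O(n^{-1/24}\ln n)$, so they fit in the template. Let
\[
\cM=\big\{\{x\}\cup V:\ x\text{ negative},\ V\subseteq V_x,\ |V|=k-2\big\}.
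\]
These sets have fewer than $k$ points, so Lemma~\ref{lem:template}(i) gives a $(d,\gamma)$-instance.

\emph{The sample.} A negative point is sampled with probability at least $1-1/e$. The expected number of unsampled points in a pool is at least $dn^{1/8}(1-\pi)^n\ge dn^{1/16}/2$. By the Chernoff bounds and a union bound, the following all hold with probability at least $0.9$:
\begin{enumerate}
\item $n_{N_j}\le2m$ for all $j$, and \eqref{eq:counts} holds;
\item at least half of the negative points are sampled;
\item every pool has at least $k$ unsampled points;
\item no negative point or pool point is sampled more than $3\ln n$ times.
\end{enumerate}
Call $\{x\}\cup V\in\cM$ \emph{clean} if $n_V=0$. Every negative point $x$ lies in a clean feature $A'$. If $x$ is sampled, then for every $r$,
\[
|\tilde r(\{x\})|=|\tilde r(A')|\le\score(A')\sqrt{n_{\{x\}}+\lambda}\le\score(A')\,n_{\{x\}}\sqrt{1+\lambda}.
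\]
Summing over $x\in N_j$ and using $2m\sqrt{1+\lambda}\le\sqrt n/10$ gives \eqref{eq:rich}. So no informative feature is used.

\emph{Only $Z$ and clean features are used.} Suppose that this is true before round $t$. Let $\tau$ be the largest score in round $t$; we may assume $\tau>0$. Let $E$ be the set of positive points outside $Z$, so that $n_E\ge n/3$. The function $F_{t-1}$ is constant on the sampled points of $E$, so $r_i-\bar r$ takes a single value $\kappa$ there. The centered residuals sum to zero, and therefore \eqref{eq:rich} gives
\[
|\kappa|\le\frac{|\tilde r(Z)|+\sum_j|\tilde r(N_j)|}{n_E}
\le\frac{3\tau}{n}\Big(\sqrt{n/4+\lambda}+\frac{J\sqrt n}{10}\Big)\le\frac{\tau}{\gamma\sqrt n}.
\]
Let $A=\{x\}\cup V\in\cM$ have $n_V\ge1$, and let $A'$ be a clean feature containing $x$. Then
\[
|\tilde r(A)|\le|\tilde r(A')|+n_V|\kappa|\le\tau\Big(\sqrt{v(A')}+\frac{n_V}{\gamma\sqrt n}\Big).
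\]
The fourth event gives $n_A\le2d\ln n$. Hence $v(A)\le3d\ln n$ and $v(A)-v(A')=n_V(1-(n_A+n_{A'})/n)\ge n_V/2$. It follows that
\[
\sqrt{v(A)}-\sqrt{v(A')}\ge\frac{n_V}{4\sqrt{3d\ln n}}>\frac{n_V}{\gamma\sqrt n},
\]
where the last step uses $d/\gamma\le n^{1/3}$. So $\score(A)<\tau$, which completes the induction.

\emph{The error.} The clean features containing a negative point $x$ agree on the sample, so their scores are always equal. Only the first of them, $A_x$, can ever be used. No other used feature meets $A_x$, and so $F_T$ is constant on $A_x$. If $x$ is sampled and $\loss_S(F_T)=0$, then all $k-2$ positive points of $A_x$ are misclassified. The pools are disjoint, so $\loss_P(F_T)\ge\frac12Jm(k-2)\pi$, which is of the stated order.
\end{proof}

We now turn to deeper trees, with $\lambda=0$. In a \emph{tree run}, each round forms residuals as before and grows a tree from the root. A node may be split only by a feature whose score, computed from the examples in that node, is largest and positive. The depth, the pruning and the values added on the leaves are arbitrary.

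\begin{theorem}[Lower bound for every depth]\label{thm:depth}
For every $n\ge C$ there is a $(3,1/6)$-instance, whose features are the singletons of a finite set, such that with probability at least $0.9$ every tree run satisfies $\loss_P(F_T)\ge1/(50\sqrt n)$ for all $T$.
\end{theorem}

\begin{proof}
Let $N$ consist of $m=\lfloor\sqrt n/10\rfloor$ negative points of mass $1/n$, and let two positive points $z_0,z_1$ share the remaining mass equally. The label equals $1+\chi_{\{z_0\}}+\chi_{\{z_1\}}$, so under any $D$ one of these three hypotheses has correlation at least $1/3$ with it. No stump is positive on exactly two out of four points. This is therefore a $(3,1/6)$-instance. With probability at least $0.9$, both $n_{\{z_e\}}\ge n/3$, we have $n_N\le2m$, and at least $m/4$ points of $N$ are unsampled.

Suppose that $F_{t-1}(z_0)=F_{t-1}(z_1)$, and consider a node containing both points. Compute all quantities within this node, and let $\tau$ be the largest score of a singleton in $N$. The examples at $z_0$ and $z_1$ have equal residuals, so
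\[
|\tilde r(\{z_e\})|\le|\tilde r(\{z_0,z_1\})|=|\tilde r(N)|\le\tau n_N\le\tau\sqrt n/5 .
\]
Also $v(\{z_e\})\ge n_{\{z_0\}}n_{\{z_1\}}/n\ge n/9$. Hence $\score(\{z_e\})\le3\tau/5$. Unsampled singletons have score zero, so the node can be split only on a sampled point of $N$. By induction, $z_0$, $z_1$ and all unsampled points share a leaf in every tree. Thus $\sign(F_T)$ errs on $z_0$ or on every unsampled point, and $\loss_P(F_T)\ge m/(4n)$.
\end{proof}

\section{Proofs of the Lemmas for the Lower Bounds}\label{sec:lemmas}
We begin with the template, where the argument is deterministic.

\begin{proof}[Proof of Lemma~\ref{lem:template}]
(i) Every negative point lies in two informative features, and each $z_e$ lies in $J$ of them. The label function is therefore
\[
y=1+J\one_Z-\sum_{j,e}\one_{I_{j,e}}=\Big(1-\frac J2\Big)+\frac J2\chi_Z-\frac12\sum_{j,e}\chi_{I_{j,e}} .
\]
The absolute values of the coefficients on the right sum to at most $2J$. Multiplying by $y$ and averaging under $D$ shows that some $h\in\cH$ has correlation at least $1/(2J)\ge2\gamma$ with $y$.

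Now let $|Y|=2k$. The sets $N_j$ are disjoint, so they have at most $2k+1$ traces on $Y$. The hypotheses $\pm1$, $\pm\chi_Z$ and $\pm\chi_{I_{j,e}}$ thus give at most $8k+8$ sign patterns on $Y$. Those coming from $\cM$ give fewer than $2\cdot2^k$ patterns with exactly $k$ plus signs. Since $2^{k+1}+8k+8<\binom{2k}{k}$ for $k\ge5$, the set $Y$ is not shattered. The VC-dimension is less than $2k\le d$.

(ii) Suppose that no informative feature was used before round $t$. Then $F_{t-1}(z_0)=F_{t-1}(z_1)$, so all examples in $Z$ have the same residual. For $I=I_{j,e}$ this gives
\[
\tilde r(I)=\frac{n_{\{z_e\}}}{n_Z}\,\tilde r(Z)+\tilde r(N_j).
\]
By \eqref{eq:counts}, $n_{\{z_e\}}/n_Z\le0.52$ and $n_I/n\in[0.24,0.27]$. Hence $v(I)\ge0.18n+\lambda$ and $v(Z)\le n/4+\lambda\le1.4\,v(I)$. Let $\tau$ be the largest score in $\cM\cup\{Z\}$. By \eqref{eq:rich},
\[
\score(I)\le\Big(0.52\sqrt{1.4}+\frac{1}{10\sqrt{0.18}}\Big)\tau\le0.9\,\tau .
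\]
So the score of $I$ is either zero or not the largest, and $I$ is not used in round $t$.
\end{proof}

For the second lemma, we reweight the random vectors so that their average points in a prescribed direction.

\begin{proof}[Proof of Lemma~\ref{lem:random}]
Let $\theta=\sqrt{sq/(2m)}$, which is less than $q$, and fix $\sigma\in\{-1,+1\}^m$. Let $w$ be the density of the product distribution on $\{0,1\}^m$ with means $q+\theta\sigma_i$, relative to the one with all means $q$. Put $u=w-1$. For $\xi$ drawn from the latter distribution,
\[
\E[u(\xi)\xi_i]=\theta\sigma_i,\qquad \E|u(\xi)|\le2,\qquad
\E\,u(\xi)^2\le\Big(1+\frac{\theta^2}{q(1-q)}\Big)^m\le e^s .
\]
So $\phi_i(\xi)=\sigma_iu(\xi)\xi_i-\frac\theta4|u(\xi)|$ has mean at least $\theta/2$ and variance at most $4e^s$.

Divide $[p]$ into $m$ batches of size $\lceil m^3e^s\rceil$. Call a batch $B$ \emph{good for $\sigma$} if $\sum_{l\in B}\phi_i(\xi^l)>0$ for all $i\in[m]$. By Chebyshev's inequality, a batch fails to be good with probability at most
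\[
m\cdot\frac{4e^s}{m^3e^s(\theta/2)^2}=\frac{32}{sqm}\le\frac18 .
\]
The batches are independent. So, with probability at least $1-2^m8^{-m}$, every $\sigma$ has a good batch.

Given $\rho\ne0$, take $\sigma_i=\sign(\rho_i)$ and a batch $B$ that is good for $\sigma$. Multiplying its $i$th inequality by $|\rho_i|$ and summing over $i$ gives
\[
\sum_{l\in B}u(\xi^l)\langle\rho,\xi^l\rangle>\frac\theta4\|\rho\|_1\sum_{l\in B}|u(\xi^l)| .
\]
Hence $|\langle\rho,\xi^l\rangle|>\frac\theta4\|\rho\|_1$ for some $l\in B$, as required.
\end{proof}

\section{Upper Bound on the Generalization Error of Gradient Boosting}
We now show that Theorems~\ref{thm:any}(a) and~\ref{thm:fit} are tight. Fix a learning rate $\eta\in(0,1/2]$ and consider two versions of Algorithm~\ref{alg:gb}, with ties broken arbitrarily:
\begin{itemize}
\item[(E)] $\ell(z)=e^{-z}$ and $\eta_t=\eta/\|r\|_1$, so that the residuals are normalized like AdaBoost's weights;
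\item[(L)] $\ell(z)=\ln(1+e^{-z})$ and $\eta_t=\eta$.
\end{itemize}
Both attain large margins, but in a different norm from AdaBoost. For the fit \eqref{eq:fit} of round $t$, define
\[
\|f_t\|^2=n\bar r^2+\score(A_t)^2,\qquad \Sigma_T=\frac1{\sqrt n}\sum_{t=1}^T\eta_t\|f_t\| .
\]

\begin{lemma}[Margins of gradient boosting]\label{lem:margin}
Let $n\ge2$ and $0\le\lambda\le n/2$. There is $T_0=T_0(n,\gamma,\eta)$ such that, on every sample from a $(d,\gamma)$-instance, (E) and (L) satisfy $y_iF_T(x_i)\ge\gamma\Sigma_T/16>0$ for all $i$ and all $T\ge T_0$. For (E) one can take $T_0=4n\ln(n)/(\eta\gamma^2)$.
\end{lemma}

The calculation is in Appendix~\ref{app}. We combine it with three known results, under the usual measurability assumptions. Each holds with probability at least $1-\delta$.
\begin{itemize}
\item \emph{Relative deviations} \cite[Theorem~5.1]{BBL05}. Let $\Gamma=d\ln n+\ln(e/\delta)$. All sets $A$ in a family of VC-dimension at most $d$ satisfy $nP(A)\le2n_A+O(\Gamma)$ and $n_A\le2nP(A)+O(\Gamma)$.
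\item \emph{Rademacher margin bound} \cite{KP02}, \cite[Theorem~5.8]{MRT18}. Fix $\theta>0$ and a class $\cG$ of real functions. Let $\mathfrak R_S(\cG)=\E_\sigma\sup_{g\in\cG}\frac1n\sum_i\sigma_ig(x_i)$, with uniformly random signs $\sigma_i$. Every $g\in\cG$ with $\min_iy_ig(x_i)>\theta$ satisfies $\loss_P(g)\le\frac2\theta\mathfrak R_S(\cG)+3\sqrt{\ln(2/\delta)/(2n)}$.
\item \emph{Voting margin bound} \cite[Theorem~1]{Hog26}. Fix $\theta\in(0,1]$. Every $g\in\conv(\cH)$ with $\min_iy_ig(x_i)>\theta$ satisfies $\loss_P(g)=O\big(\frac{d\Ln(\theta^2n/d)}{\theta^2n}+\frac{\ln(e/\delta)}{n}\big)$.
\end{itemize}

\begin{theorem}[Generalization error of gradient boosting]\label{thm:upper}
Let $d\ge1$, $n\ge2$, $\delta\in(0,1)$ and $0\le\lambda\le n/2$. On every $(d,\gamma)$-instance, with probability at least $1-\delta$, versions (E) and (L) satisfy $\loss_S(F_T)=0$ and
\[
\loss_P(F_T)=O\left(\sqrt{\frac{\Gamma}{n\gamma^2}}+\frac{\Gamma}{\gamma\sqrt{(1+\lambda)n}}\right)
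\]
for all $T\ge T_0$. If $\lambda\ge1$, they also satisfy $\loss_P(F_T)=O\big(\frac{d\Ln(\lambda\gamma^2/d)}{\lambda\gamma^2}+\frac{\ln(e/\delta)}{n}\big)$.
\end{theorem}

\begin{proof}
We apply each of the three results with $\delta/3$. By Lemma~\ref{lem:margin}, $g=F_T/\Sigma_T$ has margin at least $\gamma/16$ on every example. It is a convex combination of the functions $\sqrt nf_t/\|f_t\|$. By \eqref{eq:fit}, each of these has the form
\[
\beta+\alpha\Big(\one_A-\frac{n_A}{n}\Big),\qquad \beta^2+\frac{\alpha^2v(A)}{n}=1 .
\]
Replacing $A$ by its complement if necessary, assume $n_A\le n/2$. If $\alpha\ne0$, then $n_A\ge1$ and
\begin{equation}\label{eq:alpha}
|\alpha|\le\sqrt{\frac{2n}{n_A+\lambda}} .
\end{equation}
In particular $|\alpha|n_A/n\le1$, so the function is $\alpha\one_A$ plus a constant in $[-2,2]$.

The bound \eqref{eq:alpha} depends on the sample, and we replace it by one that does not. Let $w(A)=\sqrt{nP(A)+\Gamma}$, where $A$ ranges over the features and their complements. When $n_A\ge1$, the relative deviation bound gives
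\[
w(A)^2\le2n_A+O(\Gamma)\le(n_A+\lambda)\cdot O\Big(1+\frac{\Gamma}{1+\lambda}\Big).
\]
Thus $|\alpha|\le K\sqrt n/w(A)$ for a deterministic $K=O\big(1+\sqrt{\Gamma/(1+\lambda)}\big)$. So $g$ lies in the fixed class
\[
\cG=[-2,2]+K\sqrt n\,\conv\{\pm\one_A/w(A)\}.
\]
The other relative deviation bound gives $\sqrt{n_A}=O(w(A))$. Hence, on the sample, $\one_A/w(A)$ is either zero or an $O(1)$ multiple of the unit vector $\one_A/\sqrt{n_A}$. By Sauer's lemma there are at most $(n+1)^d$ such unit vectors. Massart's lemma states that $\E_\sigma\max_{u\in U}\langle\sigma,u\rangle\le\sqrt{2\ln|U|}$ for a finite set $U$ of unit vectors. Therefore
\[
\mathfrak R_S(\cG)\le\frac2{\sqrt n}+O\Big(K\sqrt{\frac{d\ln n}{n}}\Big).
\]
The Rademacher margin bound with $\theta=\gamma/20$ now proves the first estimate.

For the second, \eqref{eq:alpha} gives $2+|\alpha|\le3\sqrt{n/\lambda}$. The functions $\pm1$ and $\pm\one_A$ lie in $\conv(\cH)$, and hence so does $\frac13\sqrt{\lambda/n}\,g$. Apply the voting margin bound with $\theta=\gamma\sqrt{\lambda/n}/50$.
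\end{proof}

For constant $\delta$ and $\lambda\le n^{2/5}$, the first estimate matches Theorems~\ref{thm:any}(a) and~\ref{thm:fit}. The restriction $\lambda\le d\ln n$ in Theorem~\ref{thm:fit} costs nothing, since beyond it the first term dominates. This proves the statement in the introduction.

For penalties up to $cn$ and $d\ge C\ln n$, Theorems~\ref{thm:any}(b) and~\ref{thm:upper} agree up to a factor $O(\ln(n)/\gamma)$, which we have not removed. We also leave open whether early stopping alone, with $\lambda=0$, attains the bound of Theorem~\ref{thm:any}(a).

\appendix
\section{Calculations for the Margins of Gradient Boosting}\label{app}
Here we prove Lemma~\ref{lem:margin}. Let $L_t=\sum_i\ell(y_iF_t(x_i))$, and let $r$ be the residual vector of round $t$. From \eqref{eq:fit},
\begin{equation}\label{eq:proj}
\sum_ir_if_t(x_i)=\|f_t\|^2,\qquad\sum_if_t(x_i)^2\le\|f_t\|^2 .
\end{equation}
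With the Cauchy--Schwarz inequality, these give $|f_t(x_i)|\le\|f_t\|\le\|r\|_2\le\|r\|_1$.

For both losses, $r_i=y_i|r_i|\ne0$. Applying \eqref{eq:weak} to $D(i)=|r_i|/\|r\|_1$ gives $h\in\cH$ with $\sum_ir_ih(x_i)\ge2\gamma\|r\|_1$. Write $h=\bar h+a(\one_A-n_A/n)$ with $A\in\cF$ and $a\in\{0,\pm2\}$. Since $\sum_ih(x_i)^2=n$, we have $n\bar h^2+a^2v(A)\le n+4\lambda\le4n$. The feature $A_t$ has the largest score, so Cauchy--Schwarz gives
\[
2\gamma\|r\|_1\le n\bar r\bar h+a\,\tilde r(A)\le2\sqrt n\,\|f_t\| .
\]
Thus $\|f_t\|\ge\gamma\|r\|_1/\sqrt n>0$.

For (E), $|\eta_tf_t(x_i)|\le1/2$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ and \eqref{eq:proj} then give
\[
L_t\le L_{t-1}-\eta_t\|f_t\|^2+\eta_t^2\|r\|_1\|f_t\|^2 .
\]
For (L), the bound $\ell''\le1/4$ gives the same inequality with $1/8$ in place of $\|r\|_1$. In both cases,
\begin{equation}\label{eq:descent}
L_t\le L_{t-1}-\frac{\eta_t}{2}\|f_t\|^2\le L_{t-1}-\frac\gamma2\|r\|_1(\Sigma_t-\Sigma_{t-1}).
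\end{equation}

\emph{Exponential loss.} Here $\|r\|_1=L_{t-1}$, so \eqref{eq:descent} gives $L_T\le ne^{-\gamma\Sigma_T/2}$. Every round increases $\Sigma_t$ by at least $\eta\gamma/n$. For $T\ge4n\ln(n)/(\eta\gamma^2)$ we therefore have $\gamma\Sigma_T\ge4\ln n$, and
\[
y_iF_T(x_i)\ge-\ln L_T\ge\gamma\Sigma_T/4 .
\]

\emph{Logistic loss.} We have $|\ell'(z)|\ge1/2$ for $z\le0$, and $|\ell'(z)|\ge e^{-z}/2\ge\ell(z)/2$ for $z\ge0$. So $\|r\|_1\ge\frac12\min\{1,L_{t-1}\}$. Let $\Phi(L)=\ln L$ for $L\le1$ and $\Phi(L)=L-1$ for $L\ge1$. This function is concave, with derivative $1/\min\{1,L\}$. Hence \eqref{eq:descent} gives
\[
\ln L_T\le\Phi(L_T)\le\Phi(L_0)-\gamma\Sigma_T/4\le n-\gamma\Sigma_T/4 .
\]
Once $\Sigma_T\ge8n/\gamma$, we get $L_T\le e^{-\gamma\Sigma_T/8}<\ln2$, so all margins are positive. Since $e^{-z}\le2\ell(z)$ for $z\ge0$, it follows that
\[
y_iF_T(x_i)\ge\gamma\Sigma_T/8-\ln2\ge\gamma\Sigma_T/16 .
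\]
Finally, while $\Sigma_{t-1}<8n/\gamma$ we have $|F_{t-1}(x_i)|\le\sqrt n\,\Sigma_{t-1}\le8n^{3/2}/\gamma$. So $\|r\|_1$ is bounded below by a positive function of $n$ and $\gamma$. Each round increases $\Sigma_t$ by at least $\eta\gamma\|r\|_1/n$, and the threshold $8n/\gamma$ is therefore reached within a number of rounds that depends only on $n$, $\gamma$ and $\eta$. \qed

\end{document}
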